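\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,a4}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remarks}[theorem]{Remarks}
\newcommand{\bC}{\mathbb C}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Imax}{I_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ov}{\overline}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1}\ }
\newcommand{\done}{\hfill$\Box$\medskip}

\title{Maximizing Quantum Multi-Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
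The multi-information of a state of $N$ finite-dimensional quantum units is its relative entropy distance from the product states. We determine its maximum for all local dimensions. The value was known if some pure state has maximally mixed marginals, or if one dimension exceeds the product of the others. In all remaining cases we show that it is the logarithm of the minimum of an explicit Laurent polynomial on $(0,\infty)$, and that the maximizer is pure and unique up to local unitaries. The proof describes all one-body spectra of pure states that are minimal under majorization.

We also show that, for all local dimensions, the norm closure of the Gibbs family of pair interactions (one-body terms included) contains a global maximizer. It contains every global maximizer if the largest dimension is at least the product of the $N-2$ smallest ones.

\smallskip\noindent
{\sl Keywords:} Multi-information, Gibbs family, pair interaction, quantum marginal problem, castling transform, majorization.
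\end{abstract}

\section{Introduction}

How strongly can the units of a quantum system depend on each other? A small system shows where the difficulty lies. Take three units of dimensions $2$, $3$ and $d$, and measure the interdependence in a state $\rho$ by the multi-information
\[
I(\rho)=S(\rho_1)+S(\rho_2)+S(\rho_3)-S(\rho)\;\le\;\ln(6d).
\]
Equality requires a pure state whose three marginals are maximally mixed. Such a state exists for $d=3,4,6$, but not for $d=5$ \cite{BLRV}. For $d=5$ consider the vectors
\begin{equation}\label{intro}
\psi_x=\sqrt{\tfrac x2}\,\big(|000\rangle+|101\rangle\big)
+\sqrt{\tfrac{1-x}3}\,\Big(|012\rangle+\tfrac1{\sqrt2}|023\rangle+\tfrac1{\sqrt2}|113\rangle+|124\rangle\Big).
\end{equation}
The second unit is maximally mixed for $x=1/3$ and the third one for $x=2/5$. The best compromise is $x=1/(1+\sqrt3)$, with $I=\ln(16+8\sqrt3)=\ln 29.856\ldots$ We will see that no pure or mixed state does better, and that a single parameter governs the optimal compromise in every system where such a conflict occurs.

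The maximization of interdependence was proposed by Ay \cite{Ay} in connection with Infomax principles. For classical units of sizes $n_1\le\dots\le n_N$, Ay and Knauf \cite{AK} proved the bound $I\le\sum_{j<N}\ln n_j$, described the distributions that attain it, and approximated them by pair interactions. They also observed (\cite{AK}, Remark 4.2) that equal quantum units violate this bound. Weis, Knauf, Ay and Zhao \cite{WKAZ} developed the quantum theory. They noted that entanglement invalidates the classical description of the global maximizers, and treated separable states of qubits.

This article answers, for quantum units of arbitrary finite dimensions, the two basic questions of \cite{AK}: what is the largest multi-information, and can pair interactions approximate a state that has it?

\section{Notation}

A {\em format} is a tuple $n=(n_1,\dots,n_N)$ of positive integers, $N\ge2$. Unit $j$ has the Hilbert space $V_j=\bC^{n_j}$, and we put $P_i:=\prod_{j\ne i}n_j$. In the statements of our results we assume
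\[
2\le n_1\le\dots\le n_N\qquad\mbox{and write}\qquad P:=P_N.
\]
Auxiliary formats may be unordered and may have entries equal to $1$.

A {\em state} is a density operator $\rho$ on $V_1\otimes\dots\otimes V_N$. Its marginal on a set $A$ of units is $\rho_A$, and $\rho_j:=\rho_{\{j\}}$. Operators on some of the units are extended by the identity on the others. A {\em local unitary} is a tensor product of unitaries of the $V_j$. With $S(\rho)=-\tr\rho\ln\rho$, the {\em multi-information} is
\[
I(\rho):=\sum_{j=1}^NS(\rho_j)-S(\rho).
\]
It equals the relative entropy distance of $\rho$ from the product states. We write $\Imax(n)$ for its maximum over all states and $\cM(n)$ for the set of global maximizers. A pure state with $\rho_j=1/n_j$ for all $j$ is {\em locally maximally entangled} (LME).

For self-adjoint $H$ let $\exp(H):=e^H/\tr e^H$. The image of a real linear space under $\exp$ is a {\em Gibbs family}. All closures are taken in the norm topology.

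A {\em spectrum} is a tuple $\lambda=(\lambda_1,\dots,\lambda_N)$ of probability vectors $\lambda_j\in\bR^{n_j}$ with non-increasing entries. It is {\em attainable} if it lists the eigenvalues of the marginals $\rho_j$ of a pure state. We write $\lambda'\prec\lambda$ if each $\lambda_j'$ is majorized by $\lambda_j$, that is, $\sum_{a\le m}\lambda'_{j,a}\le\sum_{a\le m}\lambda_{j,a}$ for all $j,m$.

For a Laurent polynomial $\chi=\sum_k\chi[k]\,t^k$ we set $\bar\chi(t):=\chi(1/t)$ and $\|\chi\|^2:=\sum_k\chi[k]^2$. Its {\em exponents} are the $k$ with $\chi[k]\ne0$. Inequalities between Laurent polynomials are meant coefficientwise.

\section{Known Cases of the Maximization of Quantum Multi-Information}

The Araki--Lieb inequality \cite{AL} gives $S(\rho_N)-S(\rho)\le\ln P$, and hence
\begin{equation}\label{elem}
\Imax(n)\;\le\;\ln P+\ln\min(n_N,P).
\end{equation}
We call a format {\em oversized} if $n_i>P_i$ for some $i$. In that case a maximally entangled state between unit $i$ and the rest attains (\ref{elem}). In all other cases (\ref{elem}) is attained if and only if an LME state exists.

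Bryan, Reichstein and Van Raamsdonk decided when this happens. They use the {\em castling transform} of Sato and Kimura \cite{SK}, which replaces $n_i$ by $P_i-n_i$. Apply it to the largest entry as long as that entry satisfies $P_i/2<n_i<P_i$. This {\em reduction} ends in a format whose largest entry satisfies $n_i\le P_i/2$, $n_i=P_i$, or $n_i>P_i$. We call the original format {\em regular} in the first two cases.

\medskip\noindent
{\bf Theorem 1.3 of \cite{BRV} (existence part).} {\em A format with at least two entries $\ge2$ has an LME state if and only if it is regular.}
\medskip

We call a format {\em deficient} if it is neither regular nor oversized. There are infinitely many deficient formats for every $N\ge3$ and every choice of $n_1,\dots,n_{N-2}$ (see Section \ref{onestep}). For them the theorem says only that (\ref{elem}) is strict.

Klyachko \cite{Kl} describes the attainable spectra by linear inequalities, whose determination is a problem of Schubert calculus for each format. There are also iterative algorithms for maximizing entropies over such polytopes \cite{DSW}. To our knowledge, neither approach has produced a formula for $\Imax$ in general deficient formats. The authors of \cite{BLRV} ask whether their methods extend to other instances of the quantum marginal problem. Our first result is such an extension.

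\medskip\noindent
{\bf Informal Version of Theorems \ref{thm:spec} and \ref{thm:max}:} {\em In a deficient format, one explicit linear inequality is the only obstruction to making the marginals of a pure state at least as mixed as prescribed. The multi-information is maximized by an essentially unique pure state, whose marginals are the Gibbs states for this constraint.}
\medskip

Section 4 makes this precise. Section 5 treats pair interactions in all formats, and the proofs are collected in Section 6.

\section{The Structure of Global Maximizers of Quantum Multi-Information}

\subsection{General Structure}

Let $n$ be deficient, with reduction $n=n^{(r)},n^{(r-1)},\dots,n^{(0)}$, where $r\ge1$. We call $s$ the {\em level} of $n^{(s)}$, and denote by $i_s$ the position of its largest entry. The last format is oversized, so
\[
n^{(0)}_{i_0}=p+q\qquad\mbox{with}\qquad p:=\prod_{j\ne i_0}n_j^{(0)},\quad q\ge1.
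\]
We now run the reduction backwards, with Laurent polynomials in place of dimensions. Put $\eps_s:=(-1)^{r-s}$ and
\[
\chi^{(0)}_{i_0}:=p+q\,t^{\eps_0},\qquad \chi^{(0)}_j:=n_j^{(0)}\quad(j\ne i_0).
\]
For $s=1,\dots,r$ let
\begin{equation}\label{rec}
\chi^{(s)}_{i_s}:=\prod_{j\ne i_s}\bar\chi_j^{(s-1)}-\chi^{(s-1)}_{i_s},\qquad
\chi^{(s)}_j:=\chi_j^{(s-1)}\quad(j\ne i_s).
\end{equation}
Then $\chi_j^{(s)}(1)=n_j^{(s)}$. We write $\chi_j:=\chi_j^{(r)}$ and $F:=\chi_1\cdots\chi_N$.

\begin{lemma}\label{lem:F}
The $\chi_j$ have non-negative integer coefficients, and $F-\bar F=pq\,(t-t^{-1})$. On $(0,\infty)$ the function $F$ has a unique minimizer $t_*$, and $t_*<1$.
\end{lemma}

Let $\omega_j\in\bZ^{n_j}$ list the exponents of $\chi_j$ in non-decreasing order, with $k$ repeated $\chi_j[k]$ times. For a spectrum $\lambda$ put
\[
L(\lambda):=\sum_{j=1}^N\sum_{a=1}^{n_j}\omega_{j,a}\,\lambda_{j,a}.
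\]
At the uniform spectrum, $L$ has the positive value $F'(1)/F(1)=pq/(n_1\cdots n_N)$. We consider the polytope
\[
\Sigma:=\big\{\mbox{spectra }\lambda\;:\;L(\lambda)=0,\mbox{ and }\lambda_{j,a}=\lambda_{j,b}\mbox{ whenever }\omega_{j,a}=\omega_{j,b}\big\}.
\]

\begin{theorem}\label{thm:spec}
Let $n$ be deficient.\\
{\bf (1)} Every attainable spectrum satisfies $L(\lambda)\le0$.\\
{\bf (2)} Every $\lambda\in\Sigma$ is attained by a pure state, which is unique up to local unitaries.\\
{\bf (3)} For a spectrum $\lambda$, an attainable $\lambda'\prec\lambda$ exists if and only if $L(\lambda)\le0$. The attainable spectra that are minimal for $\prec$ are exactly the points of $\Sigma$.
\end{theorem}

Thus, in a deficient format, every Schur-concave function of the one-body spectra can be maximized over pure states by maximizing it over $\Sigma$. For the multi-information we can also rule out mixed states. This gives the complete list of maximal values. Its first two items are the known cases of Section 3.

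\begin{theorem}\label{thm:max}$ $\\
{\bf (1)} If $n$ is regular, then $\Imax(n)=\ln(Pn_N)$, and $\cM(n)$ is the set of LME states.\\
{\bf (2)} If $n$ is oversized, then $\Imax(n)=2\ln P$, and every maximizer has rank at most $n_N/P$.\\
{\bf (3)} If $n$ is deficient, then
\[
\Imax(n)\;=\;\ln\,\min_{t>0}\ \chi_1(t)\cdots\chi_N(t).
\]
The set $\cM(n)$ consists of pure states and is a single orbit of the local unitaries. The $j$th marginal of a maximizer has the eigenvalues $t_*^{\,\omega_{j,a}}/\chi_j(t_*)$, $a=1,\dots,n_j$.
\end{theorem}

The formula shows that the arithmetic of the dimensions never costs much.

\begin{corollary}\label{cor:gap}
For every $N\ge2$ and every format,
\[
0\;\le\;\ln P+\ln\min(n_N,P)-\Imax(n)\;\le\;-\ln\big(56\sqrt3-96\big)=0.00516\ldots
\]
The constant is best possible, already for $N=3$.
\end{corollary}

\begin{corollary}\label{cor:weights}
If $n$ is deficient and $\alpha_1,\dots,\alpha_N>0$, then
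\[
\max_{\rho\ {\rm pure}}\ \sum_j\alpha_jS(\rho_j)\;=\;\min_{t>0}\ \sum_j\alpha_j\ln\chi_j\big(t^{1/\alpha_j}\big).
\]
\end{corollary}

For $\sum_j\alpha_j=1$, the left side is the logarithm of the largest value that the corresponding quantum functional of Christandl, Vrana and Zuiddam \cite{CVZ} takes on tensors of format $n$.

\subsection{The Case of One Castling Step}\label{onestep}

Let $N\ge3$ and $K:=n_1\cdots n_{N-2}$. For integers $a,q\ge1$ the format with
\[
n_{N-1}=Ka+q,\qquad n_N=(K^2-1)a+Kq
\]
is deficient, with $r=1$ and $p=Ka$. Here
\begin{equation}\label{F1}
F=K\,\big(Ka+q\,t^{-1}\big)\big((K^2-1)a+Kq\,t\big),
\end{equation}
so that $t_*=\sqrt{1-K^{-2}}$ and
\begin{equation}\label{one}
\Imax(n)=2\ln\Big(K\big(a\sqrt{K^2-1}+q\big)\Big).
\end{equation}

\begin{example}{\em
For $(2,3,5)$ the polynomials are $2$, $2+t^{-1}$ and $3+2t$. The inequality $L\le0$ reads $\lambda_{3,4}+\lambda_{3,5}\le\lambda_{2,1}$. The polytope $\Sigma$ is a segment, attained by the vectors (\ref{intro}) with $1/3\le x\le2/5$.
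}\end{example}

\subsection{The Case of Three Units}

If one of three units is a qubit, the deficient formats are
\[
\big(2,\ \ell u+(\ell+1)v,\ (\ell+1)u+(\ell+2)v\big),\qquad \ell,u,v\ge1.
\]
Each castling step lowers $\ell$ by one. We get $\chi_2=(\ell+1)v+\ell u\,t^{-1}$, $\chi_3=(\ell+2)v+(\ell+1)u\,t$, and
\[
\Imax=\ln2+2\ln\Big(u\sqrt{\ell(\ell+1)}+v\sqrt{(\ell+1)(\ell+2)}\Big).
\]
The two terms correspond to the two block sizes in Kronecker's normal form of a generic matrix pencil. More exponents appear once the reduction involves all three units.

\begin{example}{\em
The reduction $(3,5,13)\to(3,5,2)\to(3,1,2)$ gives the polynomials $2+t$, $3+2t^{-1}$ and $4t+6+3t^{-1}$. Hence
\[
\Imax(3,5,13)=\ln\min_{t>0}\big(12t^2+50t+73+48t^{-1}+12t^{-2}\big)=\ln194.989\ldots
\]
}\end{example}

\section{Sufficiency of Pair Interactions for the Maximization of Quantum Multi-Information}

Let $\cI^*$ be the space of all Hamiltonians $\sum_{j<N}H_j$, where $H_j$ is self-adjoint and acts on the units $j$ and $N$ only. This is the star-shaped interaction pattern of \cite{AK}, here with one-body terms included. The Gibbs family $\cF^*:=\exp(\cI^*)$ has dimension
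\[
\dim\cF^*=n_N^2-1+n_N^2\sum_{j<N}(n_j^2-1),
\]
which is linear in $N$ for units of bounded size.

\begin{theorem}\label{thm:pair}$ $\\
{\bf (1)} For every format, $\ov{\cF^*}$ contains a global maximizer of the multi-information.\\
{\bf (2)} If $n_N\ge n_1\cdots n_{N-2}$, then $\cM(n)\subset\ov{\cF^*}$. This applies whenever $N\le3$, and to all deficient and all oversized formats.
\end{theorem}

The proof rests on the following criterion.

\begin{lemma}\label{lem:seq}
If $\rank\rho_{\{j,\dots,N\}}\le n_N$ for $j=1,\dots,N-1$, then $\rho\in\ov{\cF^*}$.
\end{lemma}

The pure states in this lemma are the matrix product states of bond dimension at most $n_N$. We use their sequential generation \cite{SSVCW}, with unit $N$ as the ancilla.

\begin{remarks}{\em
\begin{enumerate}
\item Part (2) cannot hold for all formats. The ring cluster state of $N\ge5$ qubits is a maximizer that Gibbs states of pair interactions do not approximate \cite{HG}. In fact, any Gibbs family whose closure contains all maximizers for $N$ qubits has dimension at least $2^{N-1}-1$. The superpositions of all words of even weight, with equal moduli and arbitrary phases, form a torus of LME states of that dimension. On the other hand, a Gibbs family is definable in the o-minimal structure $\bR_{\exp}$ \cite{Wi}, so taking its closure does not raise its dimension \cite{vdD}.
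\item The choice of topology matters. For three qubits, where the theorem is known, the GHZ state lies in the norm closure of the pair-interaction family but has positive relative entropy distance from it. See \cite{LPW,WKAZ}.
\end{enumerate}
}\end{remarks}

\section{Proofs}

Up to the end of the proof of Theorem \ref{thm:spec}, the format $n$ is deficient. We abbreviate
\[
\xi_s:=\chi^{(s)}_{i_s},\qquad B_s:=\prod_{j\ne i_s}\bar\chi^{(s)}_j,\qquad F_s:=\prod_j\chi_j^{(s)},\qquad
R_s:=\prod_{j\ne i_s,i_{s+1}}\chi^{(s)}_j\quad(s<r).
\]
In $n^{(s)}$ the entry $i_s$ is larger than half the product of the others, while the entry $i_{s+1}$ is smaller than half the product of the others. So $i_s\ne i_{s+1}$, and for $s<r$
\begin{equation}\label{BB}
B_s=\bar\chi^{(s)}_{i_{s+1}}\bar R_s,\qquad
B_{s+1}=\bar\xi_s\bar R_s=\xi_{s+1}+\chi^{(s)}_{i_{s+1}}.
\end{equation}
From $\xi_s(1)\le\xi_{s+1}(1)<B_{s+1}(1)$ we get $R_s(1)\ge2$.

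We call level $s$ {\em wide} if $\{i_0,\dots,i_s\}$ has at least three elements. All levels above a wide level are wide. Let $g_s$ be the smaller of the two coefficients of $\xi_s$ at its lowest and highest exponent.

\begin{lemma}\label{lem:arith}$ $\\
{\bf (a)} Each $\chi_j^{(s)}$ has non-negative integer coefficients. It has at least two terms if $j\in\{i_0,\dots,i_s\}$, and is constant otherwise.\\
{\bf (b)} $\|R_s\|^2\ge4$. If level $s+1$ is wide, then $\|R_s\|^2\ge5$ and $R_s(1)\ge3$.\\
{\bf (c)} $\xi_s\ge\frac12B_s$, and $\xi_s\ge\frac35B_s$ if level $s$ is wide. For $s\ge1$, $\xi_s$ and $B_s$ have the same exponents.\\
{\bf (d)} For $s\ge1$ we have $g_sB_s(1)>3pq$, and $g_sB_s(1)>5pq$ if level $s$ is wide.\\
{\bf (e)} $F_s-\bar F_s=\eps_s\,pq\,(t-t^{-1})$, and $F_s\ge F_{s-1}$ for $s\ge1$.
\end{lemma}

\pf{Proof.}
We prove (a)--(c) by induction, together with the claim that every $\chi_j^{(s)}\ne1$ has a coefficient $\ge2$. At level $0$ we have $\xi_0\ge p=B_0$ and $p\ge R_0(1)\ge2$, so (a), (c) and the claim hold.

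Assume them at level $s<r$. Since $R_s(1)\ge2$, the product $R_s$ has a coefficient $\ge2$. It has at least two terms if level $s+1$ is wide, and is constant otherwise. This gives (b). By (\ref{BB}) and (c),
\[
B_{s+1}\;\ge\;\tfrac12\,\chi^{(s)}_{i_{s+1}}R_s\bar R_s\;\ge\;\tfrac12\|R_s\|^2\chi^{(s)}_{i_{s+1}},
\]
and therefore
\[
B_{s+1}\;\ge\;\xi_{s+1}\;\ge\;\big(1-2/\|R_s\|^2\big)B_{s+1}.
\]
This is (c) at level $s+1$. As $B_{s+1}=\bar\xi_s\bar R_s$ has at least two terms and a coefficient $\ge4$, (a) and the claim follow as well.

For (d) put $K=R_0$ and $a=n^{(0)}_{i_1}$, so that $p=Ka$. Then $\xi_1=(K^2-1)a+Kq\,t^{\eps_1}$. The number $g_1\xi_1(1)$ exceeds the product of these two coefficients, which is $(K^2-1)pq\ge3pq$. If $\gamma$ is the smaller extreme coefficient of $R_s$, then
\[
g_{s+1}\ge\tfrac12\gamma g_s,\qquad \xi_{s+1}(1)\ge(R_s(1)-1)\,\xi_s(1).
\]
Either $R_s=\gamma\ge2$ or $R_s(1)\ge3$, so $\gamma(R_s(1)-1)\ge2$. Hence $g_s\xi_s(1)>3pq$ for all $s\ge1$. The first assertion follows from $B_s(1)>\xi_s(1)$. At a wide level we have $s\ge2$ and $g_sB_s(1)\ge\frac35g_{s-1}\cdot3\,\xi_{s-1}(1)>5pq$.

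Finally, $F_0=p^2+pq\,t^{\eps_0}$, and $F_s+F_{s-1}=B_s\bar B_s$ is invariant under $t\mapsto1/t$. This gives the identity in (e). The inequality follows from (c).\done

\pf{Proof of Lemma \ref{lem:F}.}
The first two assertions are contained in Lemma \ref{lem:arith}. Up to $t\mapsto1/t$, the polynomial $F_1$ is given by (\ref{F1}). Since $F\ge F_1$, both $1$ and $-1$ are exponents of $F$. So $x\mapsto F(e^x)$ is strictly convex and tends to infinity in both directions. Its derivative at $0$ is $pq>0$.\done

A {\em grading} of level $s$ is a tuple of self-adjoint operators $w_j$ on $\bC^{n_j^{(s)}}$ with $\tr t^{w_j}=\chi_j^{(s)}(t)$. We put $w:=\sum_jw_j$. The next lemma exhibits a destabilizing one-parameter subgroup in the sense of the Hilbert--Mumford criterion.

\begin{lemma}\label{lem:flag}
For every $\psi\in V_1\otimes\dots\otimes V_N$ there is a grading of level $r$ such that $\psi$ lies in the spectral subspace $\{w\le0\}$.
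\end{lemma}

\pf{Proof.}
Call a tensor $\psi$ of level $s$ {\em good} if $\sum_jd_j\psi=0$ for some diagonalizable, not necessarily self-adjoint, operators $d_j$ with integer eigenvalues and $\tr t^{d_j}=\chi_j^{(s)}$. We show that the good tensors are dense at each level. At level $0$ every tensor is good, since it involves a subspace of dimension at most $p$ of the unit $i_0$.

Let $s\ge1$, $i=i_s$, and let $W$ be the tensor product of the spaces of the other units. It is the same at the levels $s'=s-1$ and $s'=s$. A tensor $\sum_au_a\otimes e_a$ of level $s'$, with a basis $(e_a)$ of unit $i$ and linearly independent $u_a\in W$, defines the subspace $U=\operatorname{span}(u_a)$. The tensor is good if and only if, for some choice of the $d_j$ with $j\ne i$, the operator $d=\sum_{j\ne i}d_j$ leaves $U$ invariant and $\tr(t^{-d}|_U)=\chi^{(s')}_i$. We then call $U$ good. The map from these tensors onto the Grassmannian is continuous and open, so the good tensors are dense if and only if the good subspaces are.

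If $U$ is good for level $s-1$, then $U^\perp$ is invariant under $d^*=\sum_{j\ne i}d_j^*$, and
\[
\tr(t^{-d^*}|_{U^\perp})=B_s-\chi_i^{(s-1)}=\chi_i^{(s)}.
\]
So $U^\perp$ is good for level $s$, and density passes from $s-1$ to $s$.

For a good $\psi$ of level $r$, let $w_j$ be the self-adjoint operator with integer eigenvalues that has the same increasing filtration by sums of eigenspaces as $d_j$. The subspace of total weight $\le0$ depends only on these filtrations, so $\psi\in\{w\le0\}$. The set of gradings is compact, and the assertion extends to all $\psi$ by taking limits.\done

To construct the states of Theorem \ref{thm:spec} (2), we transport the prescribed marginals down to level $0$ and then take orthogonal complements on the way back. The second operation is modelled on the reflection functors for Hilbert space representations of graphs \cite{KR}. The main difficulty is to show that the transported eigenvalues stay positive.

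Fix $\lambda\in\Sigma$. Choose non-increasing functions $\theta_j^{(r)}:\bZ\to\bR$ with $\theta_j^{(r)}(\omega_{j,a})=\lambda_{j,a}$. For a Laurent polynomial $R$ let
\[
(T_Rf)(k):=\sum_lR[l]\,f(-k-l).
\]
For $j\ne i_s$ let $T_j^{(s)}$ be this operator with $R=\prod_{h\ne i_s,j}\chi_h^{(s)}$. For $s=r,\dots,1$ we define
\begin{equation}\label{down}
\theta^{(s-1)}_{i_s}:=\theta^{(s)}_{i_s},\qquad
\theta_j^{(s-1)}:=T_j^{(s)}\theta^{(s)}_{i_s}-\theta_j^{(s)}\quad(j\ne i_s).
\end{equation}
Fix gradings of all levels such that $w_j$ is the same at the levels $s$ and $s-1$ for $j\ne i_s$. On the tensor product $W$ of these units put
\[
w_W:=\sum_{j\ne i_s}w_j,\qquad A_s:=\theta^{(s)}_{i_s}(-w_W).
\]
Then $\tr t^{-w_W}=B_s$, and the marginal of $A_s$ on unit $j$ is
\begin{equation}\label{marg}
\big(T_j^{(s)}\theta^{(s)}_{i_s}\big)(w_j)=\theta_j^{(s)}(w_j)+\theta_j^{(s-1)}(w_j).
\end{equation}

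\begin{lemma}\label{lem:bal}
At each level $s$ there is a number $\mu_s$ with
\begin{equation}\label{bal}
\tr\theta_j^{(s)}(w_j)=\mu_s\quad\mbox{for all }j,\qquad \sum_j\tr\big(w_j\,\theta_j^{(s)}(w_j)\big)=0.
\end{equation}
\end{lemma}

\pf{Proof.}
At level $r$ this holds with $\mu_r=1$, since $L(\lambda)=0$. Now add the corresponding traces of the levels $s$ and $s-1$. Use (\ref{marg}) for $j\ne i_s$, and $\chi_{i_s}^{(s)}+\chi_{i_s}^{(s-1)}=B_s$ for $j=i_s$. The first traces add up to $\tr A_s$ for every $j$. The second ones add up to $\tr(w_jA_s)$ for $j\ne i_s$ and to $-\tr(w_WA_s)$ for $j=i_s$, with total zero. So (\ref{bal}) passes from $s$ to $s-1$.\done

\begin{lemma}\label{lem:pos}
For $1\le s\le r$ the function $\theta^{(s)}_{i_s}$ is strictly positive at all exponents of $\xi_s$. Consequently $A_s$ is positive definite and $\mu_{s-1}>0$.
\end{lemma}

\pf{Proof.}
The last sentence follows from the first one and Lemma \ref{lem:arith} (c). Write $f\succeq f'$ if $f-f'$ is non-increasing. The operator $G_R:=-T_R$ preserves this order for $R\ge0$. Since $(G_R^2f)(k)=\sum_{l,l'}R[l]R[l']f(k+l-l')$, we have
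\begin{equation}\label{square}
G_R^2f\succeq\|R\|^2f\qquad\mbox{if }f\succeq0.
\end{equation}

{\em Step 1: Monotonicity.} Put $\eta_j^{(s)}:=\eps_s\theta_j^{(s)}$, $f_s:=\eta^{(s)}_{i_s}$ and $G_j^{(s)}:=-T_j^{(s)}$. Then (\ref{down}) becomes
\[
\eta^{(s-1)}_{i_s}=-f_s,\qquad \eta_j^{(s-1)}=\eta_j^{(s)}+G_j^{(s)}f_s\quad(j\ne i_s).
\]
Let $\kappa_s=7/10$ if level $s$ is wide, and $\kappa_s=1/2$ otherwise. We claim that for $1\le s\le r$
\begin{equation}\label{mono}
f_s\succeq0,\qquad \eta_j^{(s-1)}\succeq\kappa_s\,G_j^{(s)}f_s\succeq0\quad(j\ne i_s).
\end{equation}
For $s=r$ this holds because all $\eta_j^{(r)}\succeq0$. Let $s<r$, assume (\ref{mono}) for $s+1$, and put $b=i_{s+1}$. Both $G^{(s+1)}_{i_s}$ and $G^{(s)}_b$ equal $G:=G_{R_s}$. So $f_s\succeq\kappa_{s+1}Gf_{s+1}\succeq0$. For $j\ne i_s,b$ the claim follows from $\eta_j^{(s)}\succeq0$. For $j=b$, (\ref{square}) gives $Gf_s\succeq\kappa_{s+1}\|R_s\|^2f_{s+1}$, and hence
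\[
\eta_b^{(s-1)}=Gf_s-f_{s+1}\succeq\Big(1-\frac1{\kappa_{s+1}\|R_s\|^2}\Big)Gf_s.
\]
By Lemma \ref{lem:arith} (b) the factor is at least $1/2$, and at least $5/7$ if level $s$ is wide. This proves (\ref{mono}).

\smallskip
{\em Step 2: A criterion for positivity.} We prove the lemma by downward induction on $s$. Fix $s\ge1$ and drop the superscript $(s)$. Put $i=i_s$, $\mu=\mu_s$, and, if $s<r$, $b=i_{s+1}$ and $R=R_s$. We have $\mu>0$, by $\mu_r=1$ or by induction. If $s<r$, the induction hypothesis also shows that $\theta_b$ is positive at the exponents of $\chi_b$.

After replacing $t$ by $1/t$ and $k$ by $-k$ throughout, if necessary, we may assume $\eps_s=1$. By Step 1 all $\theta_j$ are then non-increasing, except that for $s<r$ the function $\theta_b$ is non-decreasing. In that case also
\begin{equation}\label{dom}
\theta_i\succeq\kappa_{s+1}T_R\theta_b\succeq0.
\end{equation}
For $\chi\ge0$ and a function $f$ define
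\[
Q(\chi,f):=\sum_{k<l}\chi[k]\chi[l]\,(l-k)\big(f(k)-f(l)\big)=-\chi(1)^2\Cov\big(f(Z),Z\big),
\]
where $Z$ has the law $\chi[\,\cdot\,]/\chi(1)$. Put
\[
\sigma_j:=\frac{Q(\chi_j,\theta_j)}{n_j}=\mu\,\frac{\tr w_j}{n_j}-\tr\big(w_j\theta_j(w_j)\big).
\]
All $\sigma_j$ are non-negative, except that $\sigma_b\le0$. By (\ref{bal}) and Lemma \ref{lem:arith} (e),
\begin{equation}\label{sum}
\sum_j\sigma_j=\mu\,\frac{F_s'(1)}{F_s(1)}=\frac{\mu\,pq}{n_iB_s(1)}.
\end{equation}
Let $k^+$ be the highest exponent of $\xi_s=\chi_i$. Keeping only the terms with $l=k^+$ in $Q$, we find
\[
n_i\sigma_i\;\ge\;\xi_s[k^+]\,\big(\mu-n_i\theta_i(k^+)\big).
\]
As $\theta_i$ is non-increasing, the assertion at level $s$ therefore follows from
\begin{equation}\label{crit}
n_i\sigma_i<g_s\,\mu.
\end{equation}

{\em Step 3: Three cases.}

(i) {\em Either $s=r$, or $\chi_b$ is constant.} Then all $\sigma_j\ge0$, and (\ref{crit}) follows from (\ref{sum}) and Lemma \ref{lem:arith} (d).

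(ii) {\em $s<r$ and level $s$ is wide.} By (\ref{dom}) and Lemma \ref{lem:arith} (c),
\[
n_i\sigma_i=Q(\xi_s,\theta_i)\;\ge\;\tfrac7{10}\big(\tfrac35\big)^2\,Q(B_s,T_R\theta_b).
\]
Let $K=R(1)$, and let $X,Y,Y'$ be independent with laws $\chi_b/n_b$, $R/K$, $R/K$. Since $B_s=\bar\chi_b\bar R$,
\[
Q(B_s,T_R\theta_b)=n_b^2K^3\Cov\big(\theta_b(X+Y-Y'),\,X+Y\big).
\]
A random variable and a non-decreasing function of it have non-negative covariance. Conditioning on $(X,Y')$ shows that the covariance with $Y$ is non-negative. For the covariance with $X$ we condition on $(Y,Y')$ and keep only the event $Y=Y'$, which has probability $\|R\|^2/K^2$. This gives
\[
Q(B_s,T_R\theta_b)\;\ge\;n_b^2K\|R\|^2\Cov\big(\theta_b(X),X\big)=n_bK\|R\|^2|\sigma_b|.
\]
Now $n_i<n_bK$ and $\|R\|^2\ge5$, so $\sigma_i\ge\frac{63}{50}|\sigma_b|\ge\frac54|\sigma_b|$. Hence $\sum_j\sigma_j\ge\sigma_i/5$. Again (\ref{crit}) follows from (\ref{sum}) and Lemma \ref{lem:arith} (d).

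(iii) {\em The remaining case.} By Lemma \ref{lem:arith} (a) we have $\{i_0,\dots,i_s\}=\{i,b\}$, and all other $\chi_j$ are constant. The recursion (\ref{rec}) then shows that $\chi_i$ has the exponents $0,k$ and $\chi_b$ has the exponents $0,-k$, for one $k\in\{1,-1\}$. The equations (\ref{bal}) give
\[
\chi_i[k]\,\theta_i(k)=\chi_b[-k]\,\theta_b(-k),\qquad \chi_i[0]\,\theta_i(0)=\chi_b[0]\,\theta_b(0),
\]
and both right sides are positive by induction.\done

\pf{Proof of Theorem \ref{thm:spec}.}\\
{\bf (1)} Let $\psi$ be a unit vector with marginals $\rho_j$ and spectrum $\lambda$, and take the grading of Lemma \ref{lem:flag}. Summation by parts gives
\begin{equation}\label{abel}
\sum_a\omega_{j,a}\lambda_{j,a}=\omega_{j,n_j}-\sum_{m<n_j}(\omega_{j,m+1}-\omega_{j,m})\sum_{a\le m}\lambda_{j,a}.
\end{equation}
The same formula holds for $\tr(\rho_jw_j)$ if the partial sums at the jumps of $\omega_j$ are replaced by $\tr(\rho_jE_{j,m})$. Here $E_{j,m}$ is the spectral projection for the $m$ lowest eigenvalues of $w_j$. Ky Fan's inequality $\tr(\rho_jE_{j,m})\le\sum_{a\le m}\lambda_{j,a}$ yields
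\begin{equation}\label{chain}
L(\lambda)\le\sum_j\tr(\rho_jw_j)=\langle\psi,w\psi\rangle\le0.
\end{equation}

\noindent{\bf (2)} Let $\lambda\in\Sigma$. Call a vector $\psi$ of level $s$ a {\em realization} if $w\psi=0$ and the marginals of $|\psi\rangle\langle\psi|$ are the operators $\theta_j^{(s)}(w_j)$. We show that at each level the realizations form exactly one orbit of the local unitaries that commute with the $w_j$.

At level $0$ we have $w_j=0$ for $j\ne i_0$. So (\ref{bal}) gives $\theta^{(0)}_{i_0}(\eps_0)=0$, $\theta^{(0)}_{i_0}(0)=\mu_0/p$, and $\theta^{(0)}_j(0)=\mu_0/n^{(0)}_j$ for $j\ne i_0$. The realizations are the vectors of squared norm $\mu_0>0$ that are maximally entangled between $\ker w_{i_0}$ and the other units. Both spaces have dimension $p$, so these vectors form one orbit.

Let $s\ge1$, $i=i_s$ and $s'\in\{s-1,s\}$. Write a vector of level $s'$ as $\psi=\sum_au_a\otimes e_a$, where $u_a\in W$ and $(e_a)$ is an orthonormal basis with $w_ie_a=k_ae_a$. The condition $w\psi=0$ and the condition on the $i$th marginal say that
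\[
w_Wu_a=-k_au_a,\qquad \langle u_a,u_{a'}\rangle=\theta_i^{(s)}(k_a)\,\delta_{aa'}.
\]
These norms are positive by Lemma \ref{lem:pos}. If $\Pi$ projects onto the span of the $u_a$, then the marginal on $W$ is $A_s\Pi$. Up to unitaries of unit $i$ commuting with $w_i$, the realizations of level $s'$ thus correspond bijectively to the orthogonal projections $\Pi$ on $W$ with
\[
[\Pi,w_W]=0,\qquad \tr(\Pi\,t^{-w_W})=\chi_i^{(s')},\qquad (A_s\Pi)_j=\theta_j^{(s')}(w_j)\quad(j\ne i).
\]
By (\ref{rec}) and (\ref{marg}), the map $\Pi\mapsto1-\Pi$ exchanges the projections for $s'=s-1$ with those for $s'=s$. It commutes with conjugation by unitaries. This completes the induction, and a realization of level $r$ attains $\lambda$.

Conversely, let a unit vector $\psi$ attain $\lambda$. After a local unitary, the grading of Lemma \ref{lem:flag} is our fixed one. Equality holds throughout (\ref{chain}). Therefore $w\psi=0$, and $\rho_j$ gives each eigenspace of $w_j$ the same weight as $\tau_j:=\theta_j^{(r)}(w_j)$ does. It follows that $\tr(\rho_j\tau_j)=\tr\tau_j^2=\tr\rho_j^2$, so $\rho_j=\tau_j$. Thus $\psi$ is a realization, which proves uniqueness.

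\smallskip
\noindent{\bf (3)} By (\ref{abel}), $\lambda'\prec\lambda$ implies $L(\lambda)\le L(\lambda')$. So the condition $L(\lambda)\le0$ is necessary. If it holds, average each $\lambda_j$ over the blocks on which $\omega_j$ is constant, which does not change $L$. Then move linearly towards the uniform spectrum until $L=0$. The result is a point $\lambda'\in\Sigma$ with $\lambda'\prec\lambda$, and it is attainable by (2). In particular every minimal attainable spectrum lies in $\Sigma$.

Finally, let $\lambda\in\Sigma$ and let $\lambda'\prec\lambda$ be attainable. Then $L(\lambda')=0$, so by (\ref{abel}) the partial sums of $\lambda'$ and $\lambda$ agree at the ends of all blocks. Hence $\lambda$ is the block average of $\lambda'$. This gives $\lambda\prec\lambda'$ and $\lambda'=\lambda$.\done

\pf{Proof of Theorem \ref{thm:max}.}\\
{\bf (1)} This is immediate from the theorem of \cite{BRV}.

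\smallskip
\noindent{\bf (2)} The value was found in Section 3. Let $W$ denote the first $N-1$ units, and purify $\rho$ by a system $E$. Subadditivity gives
\[
S(\rho_N)-S(\rho)=S(\rho_{WE})-S(\rho_E)\le S(\rho_W)\le\ln P.
\]
For a maximizer equality holds, so $\rho_{WE}=P^{-1}1\otimes\rho_E$. Hence $P\rank\rho=\rank\rho_N\le n_N$.

\smallskip
\noindent{\bf (3)} Write $t_*=e^{-\beta}$ with $\beta>0$, and let $\lambda^*_{j,a}:=t_*^{\omega_{j,a}}/\chi_j(t_*)$. Then $L(\lambda^*)=t_*F'(t_*)/F(t_*)=0$, so $\lambda^*\in\Sigma$. The pure state with this spectrum has multi-information $\ln F(t_*)+\beta L(\lambda^*)=\ln F(t_*)$.

To treat mixed states we need a bound on $\beta$. Let $\Delta\ge1$ be the difference of the extreme exponents of $\xi_r=\chi_N$, and let $M:=\sum_kk^2F[k]$. Since $F\le B_r\bar B_r$, all exponents of $F$ are at most $\Delta$. By Lemma \ref{lem:F},
\begin{equation}\label{cosh}
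F(e^{-x})=\sum_kF[k]\cosh(kx)-pq\sinh x.
\end{equation}
The derivative vanishes at $x=\beta$, and $k\sinh(k\beta)\ge k^2\sinh\beta$. Hence $\tanh\beta\le pq/M$.

The law $F/F(1)$ is the convolution of the laws $\chi_j/n_j$. So $M/F(1)$ is at least the variance of $\chi_N/n_N$, to which the two extreme exponents contribute at least $g_r\Delta^2/(2n_N)$. Lemma \ref{lem:arith} (d) now gives $M\ge g_rP\Delta^2/2>\frac32pq\,\Delta$. Thus $\tanh\beta<2/(3\Delta)$, and by convexity of $\operatorname{artanh}$ on $[0,1)$,
\[
\beta\Delta\le\operatorname{artanh}\tfrac23=\tfrac12\ln5<1.
\]

Let $\rho$ be any state, $\nu$ its largest eigenvalue and $\psi$ a corresponding unit eigenvector. For the grading that Lemma \ref{lem:flag} assigns to $\psi$ we have $\tr(\rho w)\le(1-\nu)\Delta$. The non-negativity of relative entropy gives
\begin{equation}\label{gibbs}
S(\rho_j)\le\ln\chi_j(t_*)+\beta\tr(\rho_jw_j),
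\end{equation}
with equality only for $\rho_j=\exp(-\beta w_j)$. Together with $S(\rho)\ge-\ln\nu\ge1-\nu$ we obtain
\[
I(\rho)\;\le\;\ln F(t_*)-(1-\beta\Delta)(1-\nu).
\]
So $\Imax(n)=\ln F(t_*)$. A maximizer has $\nu=1$ and satisfies (\ref{gibbs}) with equality. It is therefore pure with spectrum $\lambda^*$, and Theorem \ref{thm:spec} (2) gives uniqueness.\done

\pf{Proof of Corollary \ref{cor:gap}.}
Only deficient formats need an argument. By (\ref{cosh}) and $\cosh(k\beta)-1\ge k^2(\cosh\beta-1)$,
\[
F(t_*)\ge F(1)+M(\cosh\beta-1)-pq\sinh\beta\ge F(1)-M+\sqrt{M^2-p^2q^2}.
\]
We use $F\ge F_1$ and formula (\ref{F1}) with $K=R_0\ge2$ and $p=Ka$. First, $M\ge(2K^2-1)pq\ge7pq$, so that $F(t_*)\ge F(1)-(7-4\sqrt3)pq$. Second, by the Cauchy--Schwarz inequality,
\[
F(1)\ge K(Ka+q)\big(Kq+(K^2-1)a\big)\ge\big(K+\sqrt{K^2-1}\big)^2pq\ge(7+4\sqrt3)\,pq.
\]
Hence $F(t_*)/F(1)\ge1-(7-4\sqrt3)^2=56\sqrt3-96$. For the formats $(2,2a+q,3a+2q)$, formula (\ref{one}) gives the ratio
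\[
\frac{2(\sqrt3a+q)^2}{(2a+q)(3a+2q)},
\]
which tends to $56\sqrt3-96$ as $q/a\to\sqrt3$.\done

\pf{Proof of Corollary \ref{cor:weights}.}
The function $\varphi(x)=\sum_j\alpha_j\ln\chi_j(e^{x/\alpha_j})$ is convex, and $\varphi'(0)=F'(1)/F(1)>0$. As $x\to-\infty$, its slope tends to the lowest exponent of $F$, which is negative. So $\varphi$ has a minimizer $x_*<0$. The spectrum with $\lambda_{j,a}$ proportional to $e^{x_*\omega_{j,a}/\alpha_j}$ has $L(\lambda)=\varphi'(x_*)=0$. It lies in $\Sigma$ and gives the value $\varphi(x_*)$. For any pure state with the grading of Lemma \ref{lem:flag}, the argument for (\ref{gibbs}) gives $\sum_j\alpha_jS(\rho_j)\le\varphi(x_*)-x_*\tr(\rho w)\le\varphi(x_*)$.\done

\pf{Proof of Lemma \ref{lem:seq}.}
We use induction on the number of units. The induction starts with $V_N$ alone, where $\cI^*$ is taken to be the space of all self-adjoint operators and every state lies in $\ov{\cF^*}$.

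Choose an isometry $J:V_N\to V_{N-1}\otimes V_N$ whose range contains the support of $\rho_{\{N-1,N\}}$. Then $\rho=J\rho'J^*$ for a state $\rho'$ of the system without unit $N-1$. The state $\rho'$ again satisfies the rank conditions, so it is a limit of states $\exp(H)$ with star-shaped $H$. It suffices to show that $J\exp(H)J^*\in\ov{\cF^*}$ for all such $H$ and for a dense set of isometries $J$.

Consider the linear map $\Phi_J(X):=J^*(1\otimes X)J$ on the self-adjoint operators of $V_N$. Its determinant is a real analytic function on the connected manifold of isometries. It equals $1$ for $Jv=e\otimes v$ with a fixed unit vector $e$. So $\Phi_J$ is invertible for a dense set of $J$.

For such a $J$ write $H=\sum_cY_c\otimes X_c$, where $X_c$ acts on $V_N$, $Y_c$ acts on at most one other unit, and all factors are self-adjoint. Then
\[
H':=\sum_cY_c\otimes1\otimes\Phi_J^{-1}(X_c)\in\cI^*,\qquad J^*H'J=H.
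\]
The projection $E:=JJ^*$ acts on the units $N-1$ and $N$, so $H_m:=H'-m(1-E)\in\cI^*$.

It remains to take a standard compression limit (compare \cite{WK}). As $m\to\infty$, exactly $\rank E$ eigenvalues of $H_m$ stay bounded, and the others tend to $-\infty$. A unit eigenvector $v$ for a bounded eigenvalue $z$ satisfies $(1-E)v=O(1/m)$ and $EH'v=zEv$. So every limit point of an orthonormal system of these eigenvectors is an eigenbasis of $EH'E$ on the range of $E$. Thus $e^{H_m}\to Je^HJ^*$, and $\exp(H_m)\to J\exp(H)J^*$.\done

\pf{Proof of Theorem \ref{thm:pair}.}\\
{\bf (2)} Every state satisfies $\rank\rho_{\{j,\dots,N\}}\le n_1\cdots n_{j-1}\rank\rho$. By Theorem \ref{thm:max}, a maximizer is pure or has rank at most $n_N/P$. In both cases Lemma \ref{lem:seq} applies. Formats that are not regular have $n_N>P/2\ge n_1\cdots n_{N-2}$.

\smallskip
\noindent{\bf (1)} Put $d:=n_N$ and $\pi_j:=n_1\cdots n_j$. By (2) we may assume $d<\pi_{N-2}$. Let $h$ be the first index with $\pi_h>d$, so that $2\le h\le N-2$. We claim that there is a $k\le d$ for which
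\begin{equation}\label{two}
(n_1,\dots,n_h,k)\quad\mbox{and}\quad(k,n_{h+1},d)\quad\mbox{are regular.}
\end{equation}

If $n_{h+1}\ge4$, take $k=\min(d,\lfloor\pi_h/2\rfloor)$. Then $n_h\le k\le\pi_h/2$ and $d/2\le k\le d$. In both formats the last entry is the largest one, and it is at most half the product of the others.

Let $n_{h+1}\le3$. Every format $(d,n_j,d)$ is regular, so $k=d$ works unless $(n_1,\dots,n_h,d)$ is deficient. In that case $d':=\pi_h-d<\pi_h/2$, and $(n_1,\dots,n_h,d')$ is not regular. Its largest entry must then be $n_h$, with $\pi_{h-1}d'<2n_h\le6$. This leaves the candidates
\[
(2,2,1),\quad(3,3,1),\quad(2,3,2),\quad(2,2,3,1),\quad(2,3,1),
\]
of which the first four are regular. So $h=2$, $(n_1,n_2,n_3)=(2,3,3)$ and $d=5$. Here $k=4$ satisfies (\ref{two}).

LME states can be joined as follows (for group-invariant states compare \cite{BLRV}). An LME vector of format $(k,n_{j+1},k')$, multiplied by $\sqrt k$, is an isometry $\bC^k\to V_{j+1}\otimes\bC^{k'}$. It sends the maximally mixed state to a state with maximally mixed marginals. Applied to the last unit of an LME state of format $(n_1,\dots,n_j,k)$, it yields an LME state of format $(n_1,\dots,n_{j+1},k')$. The marginal on $\{1,\dots,j\}$ is unchanged and has rank $k$.

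By the theorem of \cite{BRV}, we can join LME states of the two formats (\ref{two}), followed by LME states of the formats $(d,n_j,d)$ for $j=h+2,\dots,N-1$. The result is an LME state $\rho$ of format $n$, hence a global maximizer. Its marginal on $\{1,\dots,j\}$ has rank at most $\pi_j\le d$ for $j<h$, rank $k$ for $j=h$, and rank $d$ for $h<j<N$. As $\rho$ is pure, the complementary marginals have the same ranks. Lemma \ref{lem:seq} gives $\rho\in\ov{\cF^*}$.\done

\end{document}
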